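# The Price of Small-Sample Stability in Circular Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sine local linear regression for a circular predictor, the wrapped Cauchy (WC) kernel has been observed to be more stable in small samples than the von Mises (VM) kernel, but its error rate is $n^{-2/3}$ instead of $n^{-4/5}$. We determine how much of this loss is unavoidable. We measure stability by the $q$th moment of the $L^p$ norm of the conditional variance, on well-spread uniform designs of a fixed size. For every $p,q\in[1,\infty]$, we find the best rate over regression functions with bounded second derivative, among all non-random, non-negative symmetric kernels of given stability. Stability costs a power of $n$ exactly when $1/p+3/(2q)<1$. For $p=q=\infty$ the best rate is $n^{-2/3}$, and the WC kernel attains it. A mixture of the VM and uniform kernels attains the best rate in every case.

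## 1 Introduction

Let $(Y_1,\Theta_1),\dots,(Y_n,\Theta_n)$ be i.i.d., with a real response and a predictor on the circle $[-\pi,\pi)$, and suppose that

$$Y_i=m(\Theta_i)+v^{1/2}(\Theta_i)\varepsilon_i .$$

Given $\Theta_i$, the error $\varepsilon_i$ has mean zero and variance one. Throughout, the design density $f$ is positive and continuously differentiable on the circle, and $v$ is positive and continuous. The sine local linear regression (S-LLR) $\hat m(\theta)$ of [3] is the intercept $\hat\beta_0$ obtained by minimizing

$$\sum_{i=1}^n\{Y_i-\beta_0-\beta_1\sin(\Theta_i-\theta)\}^2K(\Theta_i-\theta).\tag{1}$$

Tsuruta and Sagae [8] gave the rates $n^{-4/5}$ and $n^{-2/3}$ for the conditional mean integrated squared error (MISE) with the VM and WC kernels, respectively. In their simulation the ranking reverses for small samples. With ten observations and the lowest noise level, the standard deviation of the MISE across designs is about 1784 for VM and 1.2 for WC. We ask whether another kernel can keep the stability of WC and improve its rate.

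The instability of local linear fits is well documented on the real line. Seifert and Gasser [6] showed that the conditional variance has no upper bound, traced this to sparse and locally clustered designs, and proposed ridging. Cheng, Hall and Titterington [2] studied shrinkage. Hall and Marron [4] showed that many infinitely supported kernels obey the usual asymptotic formula without it. Hielscher, Pöschl and Wünsche [5] recently used regularization to control the same instability in moving least squares. These works diagnose or repair particular estimators. We know of no earlier lower bound on the rate that applies to every stable kernel.

In Section 2 we define a stability index $\Lambda_{p,q}(K)$.

In Section 3 we bound the MISE from below in terms of this index, with no assumption on the shape of the kernel. Under the uniform design, a bound of the same order holds in expectation for each non-constant continuous $m$. For unimodal kernels, raising the polynomial degree does not remove the loss.

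In Section 4 we prove that the WC kernel is stable in the strongest of these senses and has the best rate among such kernels.

In Section 5 we construct kernels that attain the lower bound for all $p$ and $q$. The longer proofs are in the appendices.

## 2 S-LLR and its stability index

**Definition 1.** *A kernel is a bounded, non-negative, symmetric Borel function on the circle with integral one. It may depend on $n$, but not on the data.*

Let $\mu$ be the uniform probability measure on the circle, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. For a given $\theta$, put

$$U_i=\Theta_i-\theta\in[-\pi,\pi),\quad x_i=\sin U_i,\quad K_i=K(U_i),\quad S_k=\sum_iK_ix_i^k,$$

$$D=S_0S_2-S_1^2=\sum_{i<j}K_iK_j(x_i-x_j)^2 .$$

If $D>0$, solving (1) gives $\hat m(\theta)=\sum_iW_iY_i$, where

$$W_i=K_iP(x_i)=\frac{K_i}{D}\sum_{j\ne i}K_jx_j(x_j-x_i),\qquad P(x)=\frac{S_2-S_1x}{D}.\tag{2}$$

The weights satisfy $\sum_iW_i=1$ and $\sum_iW_ix_i=0$. Put

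$$V(\theta)=\sum_iW_i^2 ,$$

which is the conditional variance under unit noise. Where the fit is not unique, $V$ and the squared error are taken to be infinite. We write

$$\mathrm{MISE}(K,m)=\mathrm E\Big[\int_{-\pi}^{\pi}(\hat m-m)^2f\,d\theta\ \Big|\ \Theta_1,\dots,\Theta_n\Big],\qquad \mathcal R_n(K)=\sup_{\|m''\|_\infty\le1}\mathrm{MISE}(K,m).$$

If all the design points nearly coincide, the variance is large whatever the kernel. We therefore judge a kernel only on designs for which the unweighted fit is well conditioned. Call a design **$\tau$-spread** if

$$\min_{y\in\mathbb R}\frac1n\sum_{i=1}^n(x_i-y)^2\ge\tau\quad\text{for every }\theta .$$

The left side equals $1/2$ for three or more equispaced points. The condition allows large gaps and arbitrarily close pairs.

Fix a small sample size $N\ge5$ and $0<\tau<1/2-1/N$, for example $N=10$ and $\tau=1/10$.

**Definition 2.** *Let $p,q\in[1,\infty]$, and let the design consist of $N$ independent uniform points. The stability index of $K$ is*

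$$\Lambda_{p,q}(K)=\Big(\mathrm E\big[\|V\|_p^q\,;\ \text{the design is }\tau\text{-spread}\big]\Big)^{1/q},$$

*with the essential supremum over $\tau$-spread designs when $q=\infty$. A family of kernels is $(p,q)$-stable if its index is bounded.*

A stable family is thus safe in a small sample at every value of its concentration parameter. The cases $(1,1)$ and $(1,2)$ concern the first two moments of the integrated variance, and correspond to the means and standard deviations tabulated in [8]. The case $(\infty,\infty)$ asks for a bounded conditional variance.

Define

$$\gamma=\Big(1-\frac1{2q}\Big)^{-1},\qquad \alpha=\gamma\Big(2+\frac1p\Big),$$

$$\phi_n(L)=\big(L^{2\gamma}n^{2\alpha-2}\big)^{-1/(2\alpha-1)},\qquad \psi_n(L)=\max\{n^{-4/5},\phi_n(L)\}.\tag{3}$$

We have $\alpha\ge2$, and $\alpha<3$ exactly when $1/p+3/(2q)<1$. If $\alpha\ge3$ and $L\ge1$, then $\psi_n(L)=n^{-4/5}$.

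Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $f,v,N,\tau,p,q$. In particular, they do not depend on $K$, $L$ or $n$.

## 3 Lower bounds for stable kernels

Put

$$\ell=\inf\{y\ge0:\mu(K>y)\le1/(4N)\}.$$

Stability limits how far a kernel can rise above this level.

**Lemma 1.** *Assume that $\Lambda_{p,q}(K)\le L$, where $1\le L<\infty$. Then $\ell>0$. If $\alpha<3$, then also*

$$\mu(K>t\ell)\le C(L^\gamma/t)^{1/\alpha}\quad\text{for all }t>0.\tag{4}$$

See Appendix A for the proof. By (4), a stable kernel with a narrow peak must leave appreciable weight on distant observations. The resulting bias gives our main theorem.

**Theorem 1.** *Let $p,q\in[1,\infty]$ and $L\ge1$. For every kernel with $\Lambda_{p,q}(K)\le L$,*

$$\Pr\{\mathcal R_n(K)\ge c\,\psi_n(L)\}\ge1-Ce^{-cn}.$$

See Appendix B for the proof. The term $n^{-4/5}$ is the classical minimax rate [7], and the new term is $\phi_n(L)$. Table 1 lists the rates for stable families. Section 5 shows that all of them are attained.

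Table 1: Best rate of $\mathcal R_n$ for a $(p,q)$-stable family of kernels.

| | $q=1$ | $q=2$ | $q=4$ | $q=\infty$ |
|---|---|---|---|---|
| $p=1$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $p=2$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-26/33}$ | $n^{-3/4}$ |
| $p=\infty$ | $n^{-4/5}$ | $n^{-10/13}$ | $n^{-18/25}$ | $n^{-2/3}$ |

Under the uniform design, the loss occurs at each non-constant regression function, even if the kernel is chosen with knowledge of that function.

**Theorem 2.** *Assume that $f$ is uniform and that $m$ is continuous and non-constant. There are $c,n_0$, depending also on $m$, such that*

$$\mathrm E[\mathrm{MISE}(K,m)]\ge c\,\psi_n(L)$$

*for all $n\ge n_0$, all $L\ge1$ and all kernels with $\Lambda_{p,q}(K)\le L$.*

See Appendix C for the proof.

The usual way to reduce bias is to replace the linear function in (1) by a polynomial of degree $r$ in $\sin(\Theta_i-\theta)$. Define $V$ and $\Lambda_{p,q}$ from the weights of that fit. In this setting, call a design $\tau$-spread if, for every $\theta$, the matrix $(N^{-1}\sum_ix_i^{j+k})_{0\le j,k\le r}$ has least eigenvalue at least $\tau$.

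**Theorem 3.** *Let $r\ge2$, $N\ge2r+3$ and $0<\tau\le\tau_0$, where $\tau_0>0$ depends only on $r$ and $N$. Assume that $K$ is non-increasing on $[0,\pi]$ and that $\Lambda_{p,q}(K)\le L$, with $L\ge1$. Then, with probability at least $1-Ce^{-cn}$, the fit of degree $r$ satisfies*

$$\mathrm{MISE}(K,m)\ge c\,\phi_n(L)$$

*for at least one of the functions $m(\theta)=\cos k\theta,\ \sin k\theta$, $1\le k\le r+1$. The constants depend also on $r$.*

See Appendix D for the proof. We do not claim that this bound is sharp when $\alpha>3$.

## 4 Stability and optimality for wrapped Cauchy kernel

We use two general upper bounds.

**Lemma 2.** *If $\inf K>0$, then for every $\tau$-spread design of any size $n$,*

$$V\le\Big(\sum_i|W_i|\Big)^2\le\frac{S_2}{n\tau\inf K}.$$

*Proof.* By the Cauchy–Schwarz inequality, as in [5, Remark 2.5],

$$\Big(\sum_i|W_i|\Big)^2\le S_0\sum_iK_iP(x_i)^2=S_0P(0)=S_0S_2/D .$$

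Moreover, $D/S_0=\min_y\sum_iK_i(x_i-y)^2\ge n\tau\inf K$. □

**Lemma 3.** *Let $n^{-1/3}\le h\le n^{-1/5}$. Assume that $K$ is continuously differentiable and that, for some $M$,*

$$K(u)\le\frac M{h+|u|},\qquad |K'(u)|\le\frac M{h^2},\qquad \frac1{M\sqrt{nh}}\le\int K(u)\sin^2u\,du\le\int K(u)u^2du\le\frac M{\sqrt{nh}}.$$

*Then $\mathcal R_n(K)\le C/(nh)$ with probability at least $1-Cn^2\exp(-cn^{1/5})$, where $c,C$ depend only on $M,f,v$.*

See Appendix E for the proof. The WC kernel is

$$K^{\rm WC}_\rho(u)=\frac1{2\pi}\,\frac{1-\rho^2}{1+\rho^2-2\rho\cos u},\qquad 0<\rho<1 .$$

**Theorem 4.** *For every $\rho$, every $n$ and every $\tau$-spread design, the WC kernel satisfies $\sup_\theta V(\theta)\le4/\tau$. If $\rho=1-n^{-1/3}$, then $\mathcal R_n(K_\rho^{\rm WC})\le Cn^{-2/3}$ with probability tending to one.*

*Proof.* The denominator $1+\rho^2-2\rho\cos u$ equals $\sin^2u+(\rho-\cos u)^2$ and is at most $4$. Hence $K(u)\sin^2u\le4\inf K$, and Lemma 2 gives the first claim.

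For $h=1-\rho=n^{-1/3}$, we have $K(u)\asymp h/(h^2+u^2)$ and $|K'(u)|\le Ch|u|/(h^2+u^2)^2$. Both second moments in Lemma 3 are then of order $h=(nh)^{-1/2}$, so that lemma applies. □

By Theorems 1 and 4, the WC family is $(\infty,\infty)$-stable, and no $(\infty,\infty)$-stable family has a better rate. Here $\phi_n(L)=(nL)^{-2/3}$, so any kernels that reach $n^{-4/5}$ must have $\Lambda_{\infty,\infty}$ of order at least $n^{1/5}$.

We proved the WC rate directly because the Taylor formula for the bias used in [8] does not apply to this kernel. Convolution with $K_\rho^{\rm WC}$ reduces $\cos k\theta$ by the fraction $1-\rho^k\sim k(1-\rho)$, which is not proportional to $k^2$. The corresponding problem in density estimation is pointed out in [1].

## 5 Stability and optimality for von Mises–uniform kernel

Let $I_k$ denote the modified Bessel function of the first kind of order $k$, and put

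$$K_{\kappa,w}(u)=(1-w)\frac{e^{\kappa\cos u}}{2\pi I_0(\kappa)}+\frac w{2\pi}.$$

The uniform component acts much like the shrinkage in [2], but the estimator is still exactly the S-LLR defined by (1).

**Lemma 4.** *There is $C_0\ge1$ such that, for $\kappa\ge1$ and $1/\kappa\le w\le1$,*

$$\Lambda_{p,q}(K_{\kappa,w})\le C_0\Big\{1+\big(\kappa^{(1-\alpha)/2}/w\big)^{1/\gamma}\Big\}.$$

See Appendix F for the proof. Lemmas 3 and 4 show that Theorem 1 is sharp in both $n$ and $L$.

**Theorem 5.** *Let $p,q\in[1,\infty]$, $L\ge2C_0$ and $n\ge n_0$. Put $\psi=\psi_n(L)$, $\kappa=(n\psi)^2$ and $w=(2C_0)^\gamma\psi^{1/2}$. Then $\Lambda_{p,q}(K_{\kappa,w})\le L$, and*

$$\Pr\{\mathcal R_n(K_{\kappa,w})\le C\psi_n(L)\}\ge1-Cn^2\exp(-cn^{1/5}).$$

*Proof.* Put $h=\kappa^{-1/2}=1/(n\psi)$. Since $n^{-4/5}\le\psi\le n^{-2/3}$, we have $n^{-1/3}\le h\le n^{-1/5}$, and $1/\kappa\le w\le1$ for $n\ge n_0$. The inequality $\psi\ge\phi_n(L)$ is equivalent to $h^{\alpha-1}\le L^\gamma\psi^{1/2}$. Lemma 4 therefore bounds the index by $C_0+L/2\le L$.

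The VM density is at most $Ch^{-1}e^{-cu^2/h^2}$, and its derivative is $-\kappa\sin u$ times the density. This gives the two pointwise conditions of Lemma 3. Both second moments of $K_{\kappa,w}$ lie between $w/2$ and $C(h^2+w)\le Cw$, and $w$ is a constant multiple of $(nh)^{-1/2}$. Lemma 3 completes the proof. □

The case $p=1$ has an explicit solution. Take $w=1/\kappa$. The VM density has second sine moment $I_1(\kappa)/\{\kappa I_0(\kappa)\}\le1/\kappa$, so $\int K_{\kappa,w}(u)\sin^2u\,du\le3w/2$. Integrating Lemma 2 over $\theta$ gives

$$\int V\,d\mu\le\frac3{2\tau}$$

for every $\kappa\ge1$, every $n$ and every $\tau$-spread design. With $\kappa=n^{2/5}$, Lemma 3 gives the rate $n^{-4/5}$.

## 6 Conclusion

For S-LLR with a non-random kernel, the best rate of $\mathcal R_n$ under the constraint $\Lambda_{p,q}\le L$ is $\psi_n(L)$, for every $L\ge2C_0$. The two rates in [8] are the ends of this scale. If the conditional variance must be bounded at every point, the WC rate $n^{-2/3}$ cannot be improved. If only the integrated variance must be bounded, a small uniform component stabilizes the VM kernel and preserves $n^{-4/5}$.

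We have not determined the sharp constants. The lower bounds do not cover ridged or local constant fits, or kernels selected from the data.

## Appendix A

*Proof of Lemma 1.* The sample size here is $N$, and $|\cdot|$ applied to a set denotes its length. Let $\lambda>0$ with $\lambda\ge\ell$, so that $\mu(K>\lambda)\le1/(4N)$. Fix $t>0$ and put $A=\{K>t\lambda\}$.

**Step 1: a close pair with large weights.** Suppose that $K_1,K_2\ge t\lambda$, that $K_j\le\lambda$ for $j\ge3$, and that $\delta'=|x_1-x_2|>0$. Then $D>0$, and $|P(x_i)|\le\sqrt V/(t\lambda)$ for $i=1,2$. Linear interpolation gives

$$\sup_{|x|\le1}|P(x)|\le\frac{4\sqrt V}{t\lambda\delta'}.\tag{5}$$

Thus $|W_j|\le4\sqrt V/(t\delta')$ for $j\ge3$. Since $x_1=\sum_iW_i(x_1-x_i)$,

$$|x_1|\le\delta'\sqrt V+2\sum_{j\ge3}|W_j|\le\sqrt V\Big(\delta'+\frac{8N}{t\delta'}\Big).\tag{6}$$

**Step 2: $A$ contains many such pairs.** For each $d=2^{-k}\pi/8$, $k\ge0$, the points whose distance from $\{0,\pm\pi/2,\pi\}$ lies in $(d,2d)$ form eight arcs of length $d$. All these arcs together partition the circle up to a null set.

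Fix one arc $I$ with $a=|A\cap I|>0$, and put $\omega=a/d\le1$. Assume for now that $tad\ge1$, so that $z=(t\omega)^{-1/2}\le d$. Let

$$g(\delta)=|\{u:u,\ u+\delta\in A\cap I\}|\le a .$$

Cut $I$ into at most $2d/z$ arcs $J$ of length at most $z$. By the Cauchy–Schwarz inequality,

$$\int_0^zg(\delta)\,d\delta\ge\frac12\sum_J|A\cap J|^2\ge\frac{a\omega z}4 .$$

The values $\delta<\omega z/16$ contribute at most $a\omega z/16$ to this integral, and so do the values with $g(\delta)<a\omega/16$. Hence

$$\Delta=\{\delta\in[\omega z/16,z]:g(\delta)\ge a\omega/16\}\quad\text{satisfies}\quad|\Delta|\ge\omega z/8 .$$

Suppose that $U_1,U_2\in A\cap I$, that $U_2-U_1=\delta\in\Delta$, and that $K_j\le\lambda$ for $j\ge3$. Then $\delta'=\delta|\cos\xi|$ for some $\xi\in I$, and $|x_1\cos\xi|\ge d/3$ by the definition of $I$. Multiplying (6) by $|\cos\xi|$ gives

$$d/3\le\sqrt V\{\delta+8N/(t\delta)\}\le(1+128N)z\sqrt V .$$

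Therefore

$$V\ge cd^2t\omega.\tag{7}$$

**Step 3: the remaining points.** Let $G$ be the event that $\min_y\sum_{j\ge3}(x_j-y)^2\ge N\tau$ for all $\theta$. On $G$ the design is $\tau$-spread. If $\Theta_3,\dots,\Theta_N$ are equispaced, the minimum is $(N-2)/2>N\tau$, so $\Pr(G)>0$ by continuity. The event $G$ is independent of $(\Theta_1,\Theta_2)$ and invariant under rotation. Hence each $\Theta_j$ remains uniform given $G$.

Fix $\Theta_1,\Theta_2$ with $\Theta_2-\Theta_1=\delta\in\Delta$. The set of $\theta$ for which $U_1,U_2\in A\cap I$ has length $g(\delta)\ge a\omega/16$. For each such $\theta$, the probability given $G$ that $K_j>\lambda$ for some $j\ge3$ is at most $1/4$. By Markov's inequality, with probability at least $1/2$ given $G$, (7) holds on at least half of this set. Since $\Theta_2-\Theta_1$ is uniform,

$$L\ge c\,d^2t\omega\,(a\omega)^{1/p}(\omega z)^{1/q}.$$

With $\eta=1-1/p-1/(2q)$, this reads

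$$t^{1/\gamma}a^{2+1/p}(d/a)^\eta\le CL.\tag{8}$$

If instead $tad<1$, the left side of (8) equals $(tad)^{1/\gamma}a^{2/p+1/q}d^{-1/p}$, which is at most $1$ because $a\le d\le1$. So (8) holds in both cases.

**Step 4: summing over the arcs.** Suppose that $\ell=0$. Choose $y>0$ and $I$ with $|\{K>y\}\cap I|>0$, put $t=y/\lambda$, and let $\lambda\to0$. This contradicts (8), so $\ell>0$.

Now take $\lambda=\ell$ and assume $\alpha<3$, which implies $\eta>0$. Put $h=(L^\gamma/t)^{1/\alpha}$ and $\eta'=\eta/(2+1/p-\eta)>0$. By (8),

$$|A\cap I|\le\min\{d,\ Ch(h/d)^{\eta'}\}.$$

Use the first bound for the arcs with $d\le h$ and the second for the others. Both sums are geometric, and $|A|\le Ch$. □

## Appendix B

*Proof of Theorem 1.* We may assume that the fit is unique for almost every $\theta$. Put

$$b_k(\theta)=\sum_jW_j(e^{\mathrm ikU_j}-1).$$

Then $|b_k|^2$ is the sum of the squared biases for $\cos k\theta$ and $\sin k\theta$. Since $f$ and $v$ are bounded below,

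$$\mathcal R_n(K)\ge c\int(V+k^{-4}|b_k|^2)\,d\mu\quad\text{for every }k\ge1.\tag{9}$$

**Step 1: the term $n^{-4/5}$.** Let $J=\lceil n^{1/5}\rceil$. If $\|b_k\|_2\ge1/2$ for some $1\le k\le J$, then (9) gives the bound. Otherwise, the Cauchy–Schwarz inequality gives

$$\frac J2\le\mathrm{Re}\int\sum_jW_j\sum_{k=1}^Je^{\mathrm ikU_j}\,d\mu\le\Big(nJ\int V\,d\mu\Big)^{1/2},$$

so $\int V\,d\mu\ge J/(4n)$. This proves the theorem for $\alpha\ge3$.

Now let $\alpha<3$ and $H=\{K\ge\ell\}$, so that $\mu(H)\ge1/(4N)$. The remaining steps use only (4), $\alpha>1$, and a set $H$ of measure bounded below on which $K\ge\ell>0$. For use in Appendix D, we write them for a fit of degree $r$, whose weights are $W_j=K_jP(x_j)$ with $\deg P\le r$. For S-LLR, $r=1$. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$, and put $B=\sum_{k=1}^{r+1}|b_k|$.

**Step 2: the bias controls $P$.** Some weights may be negative, so we multiply the classical Korovkin test function $1-\cos u$ by $P(\sin u)$. The product $F(u)$ is a trigonometric polynomial of degree at most $r+1$. It vanishes at zero, and its Fourier coefficients are bounded by $2\|P\|$. Hence

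$$\sum_jK_jP(x_j)^2(1-\cos U_j)=\sum_jW_jF(U_j)\le4\|P\|B.\tag{10}$$

As $y\downarrow0$, the measure of $\{u:Q(\sin u)^2(1-\cos u)\le y\}$ tends to zero uniformly over polynomials $Q$ with $\deg Q\le r$ and $\|Q\|=1$. This follows from compactness, because a non-zero trigonometric polynomial has finitely many zeros. Consequently there is $c_1>0$, depending on $H$ only through the lower bound for $\mu(H)$, such that

$$\int_HQ(\sin u)^2(1-\cos u)f(\theta+u)\,du\ge2c_1\|Q\|^2$$

for all $\theta$ and all $Q$ of degree at most $r$. Call $\theta$ good if, for all such $Q$,

$$\sum_{j:\,U_j\in H}Q(x_j)^2(1-\cos U_j)\ge c_1n\|Q\|^2 .$$

Hoeffding's inequality, applied to the finitely many entries of this quadratic form, shows that each $\theta$ is good with probability at least $1-Ce^{-cn}$. By Markov's inequality, with probability at least $1-4Ce^{-cn}$ the good points have $\mu$-measure at least $3/4$. At a good point, (10) yields

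$$\|P\|\le CB/(n\ell).\tag{11}$$

**Step 3: splitting the weights.** Put

$$\phi=\phi_n(L),\qquad h=1/(n\phi),\qquad t=L^\gamma h^{-\alpha},\qquad A=\{K>t\ell\}.$$

By (3), $L^\gamma h^{1-\alpha}=\phi^{-1/2}$. Let

$$\nu=\#\{j:U_j\in A\},\qquad Z=\sum_{j:\,U_j\notin A}K_j .$$

For every design, (4) gives

$$\int\nu\,d\mu=n\mu(A)\le\frac C\phi,\qquad \int Z\,d\mu\le n\ell\int_0^t\mu(K>y\ell)\,dy\le\frac{Cn\ell}{\phi^{1/2}}.\tag{12}$$

Each of $\nu$ and $Z$ exceeds four times its bound on a set of measure at most $1/4$. On the event from Step 2, the good points at which neither does so have measure at least $1/4$. At these points, (11) gives

$$1=\sum_jW_j\le\sqrt{\nu V}+\|P\|Z\le C\phi^{-1/2}(\sqrt V+B).$$

Therefore

$$\int(V+B^2)\,d\mu\ge c\,\phi_n(L),\tag{13}$$

and (9) completes the proof. □

## Appendix C

*Proof of Theorem 2.* The $U_j$ are independent and uniform for every $\theta$. We may assume that $D>0$ almost surely, since otherwise the expected MISE is infinite. Choose $k\ge1$ for which the Fourier coefficient $m_k$ of $m$ is non-zero. For fixed $U_1,\dots,U_n$, the function

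$$\theta\mapsto\sum_jW_j\{m(\theta+U_j)-m(\theta)\}$$

has $k$th Fourier coefficient $m_kb_k$. By Fubini's theorem and Bessel's inequality,

$$\mathrm E[\mathrm{MISE}(K,m)]\ge c\,\mathrm E[V+|b_k|^2].\tag{14}$$

Let $\mathrm E^*$ denote expectation given $|U_1|,\dots,|U_n|$. Under this conditioning the $K_j$ are fixed, and the signs of the $x_j$ are independent and symmetric. Thus

$$\bar D:=\mathrm E^*D=\sum_{i<j}K_iK_j(x_i^2+x_j^2)\ge D/2,$$

and by (2),

$$\bar W_j:=\mathrm E^*\big[(D/\bar D)W_j\big]=K_j(S_2-K_jx_j^2)/\bar D .$$

These averaged weights are non-negative and sum to one. Put $\bar V=\sum_j\bar W_j^2$ and $\bar B=\sum_j\bar W_j(1-\cos kU_j)$. Jensen's inequality for the probability density $D/\bar D\le2$ gives

$$\bar V+\bar B^2\le2\,\mathrm E^*[V+|b_k|^2].\tag{15}$$

First, the set $\{u:1-\cos ku\le n^{-2/5}\}$ has measure at most $Cn^{-1/5}$. With probability at least $1/2$, it contains at most $Cn^{4/5}$ of the $U_j$. Splitting $\sum_j\bar W_j$ according to this set then gives

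$$1\le Cn^{2/5}(\bar V^{1/2}+\bar B).$$

With (14) and (15), this proves the bound $cn^{-4/5}$.

Next let $\alpha<3$, and take $H,\phi,\nu,Z$ from Appendix B. Put $s=S_2/\bar D$. We have $\bar W_j\le sK_j$ for all $j$. At most one $j$ satisfies $K_jx_j^2>S_2/2$, and every other $j$ satisfies $\bar W_j\ge sK_j/2$. Hence

$$\bar B\ge\frac{s\ell}2\Big\{\sum_{j:\,U_j\in H}(1-\cos kU_j)-2\Big\}.$$

Since $\mu(H)\ge1/(4N)$, the sum has mean at least $cn$. By Hoeffding's inequality, $\bar B\ge csn\ell$ with probability at least $3/4$ for $n\ge n_0$. The bounds in (12) also hold for $\mathrm E\nu$ and $\mathrm EZ$. By Markov's inequality, with probability at least $1/4$,

$$1\le\sqrt{\nu\bar V}+sZ\le C\phi^{-1/2}(\bar V^{1/2}+\bar B).$$

Now (14) and (15) give the bound $c\phi_n(L)$. □

## Appendix D

*Proof of Theorem 3.* We establish (4) for a suitable level $\ell$ and then apply Appendix B.

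Consider $N$ uniform points. Almost surely $\Theta_3,\dots,\Theta_N$ are distinct, so $x_3,\dots,x_N$ take at least $r+1$ distinct values for every $\theta$. By compactness, the least eigenvalue of $(N^{-1}\sum_{i\ge3}x_i^{j+k})_{j,k}$ has an almost surely positive minimum over $\theta$. Choose $\tau_0$ so that the event $G$ that this minimum is at least $\tau_0$ has probability at least $1/2$. On $G$ the design is $\tau$-spread.

Choose $\sigma\in(0,1)$ so that, for each $\theta$, the numbers $0,x_3,\dots,x_N$ are pairwise at least $\sigma$ apart with probability at least $7/8$. Given $G$, this separation fails with probability at most $1/4$.

Put $\ell=K(\sigma)$, and let $\lambda>\ell$. Let $0<d\le d_0$, where $d_0\le\sigma/6$ is a small constant, and put $t=K(3d)/\lambda$. Assume first that $td^2\ge1$. Suppose that the separation holds and that

$$U_1\in[d,2d],\qquad U_2-U_1\in[t^{-1/2}/2,\ t^{-1/2}].$$

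Then $K_1,K_2\ge t\lambda$, $K_j\le\lambda$ for $j\ge3$, and $|x_1-x_2|\asymp t^{-1/2}$. We claim that $V\ge cd^2t$.

We may assume that the fit is unique. Write

$$P=P_1+\Pi P_2,\qquad \Pi(x)=(x-x_1)(x-x_2),\qquad\deg P_1\le1,\quad\deg P_2\le r-2 .$$

The bound (5) applies to $P_1$. Hence, for $j\ge3$, the number $Z_j=K_j\Pi(x_j)P_2(x_j)$ satisfies

$$|W_j-Z_j|\le C\sqrt{V/t}.$$

Along the ordered points $x_3,\dots,x_N$, the values of $P_2$ change sign at most $r-2$ times. For each sign change, place a root at a midpoint of consecutive points where that change occurs. This gives a polynomial $Q$ with $\deg Q\le r-2$ and $|Q|\le C$ on $[-1,1]$, such that $Q(x_j)P_2(x_j)\ge c|P_2(x_j)|$ for $j\ge3$. Also $\Pi(x_j)\ge\sigma^2/4$ for $j\ge3$. The fit reproduces the polynomial $\Pi Q$, so

$$c\sum_{j\ge3}|Z_j|\le\sum_{j\ge3}Z_j\Pi(x_j)Q(x_j)\le\Pi(0)Q(0)+C\sqrt{V/t}\le Cd^2+C\sqrt{V/t}.$$

The first inequality in (6) holds for every degree, and now yields

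$$2d/\pi\le x_1\le Cd^2+C\sqrt{V/t}.$$

This proves the claim if $d_0$ is small enough.

The Markov argument in Step 3 of Appendix A gives $L\ge cd^2t\,d^{1/p}t^{-1/(2q)}$, that is, $t\le CL^\gamma d^{-\alpha}$. The last inequality is trivial when $td^2<1$. Letting $\lambda\downarrow\ell$, we obtain

$$K(u)\le C\ell L^\gamma|u|^{-\alpha}$$

for $0<|u|\le3d_0$. By monotonicity it holds for all $u\ne0$, with a larger $C$. Thus $\ell>0$ and (4) holds. Steps 2 and 3 of Appendix B, with $H=[-\sigma,\sigma]$, give (13) with the required probability. Finally, the sum of the MISEs of the $2r+2$ listed functions is at least $c\int(V+B^2)\,d\mu$. □

## Appendix E

*Proof of Lemma 3.* We may assume that $n$ is large. Put $a=(nh)^{-1/2}\in[n^{-2/5},n^{-1/3}]$ and $S_*=\sum_iK_i(1-\cos U_i)$. By the symmetry of $K$,

$$\mathrm ES_1=n\int K(u)\sin u\,\{f(\theta+u)-f(\theta)\}\,du .$$

The assumptions therefore imply, uniformly in $\theta$,

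$$\mathrm ES_0\asymp n,\qquad\mathrm ES_2\asymp na,\qquad|\mathrm ES_1|+\mathrm ES_*\le Cna.\tag{16}$$

The summands of $S_0$ are bounded by $C/h$, and those of $S_1,S_2,S_*$ by $C$. Fix a small constant $\epsilon>0$. By Hoeffding's inequality, $S_0$ deviates from its mean by $\epsilon n$ with probability at most $2e^{-cnh^2}$. Each of the other three sums deviates by $\epsilon na$ with probability at most $2e^{-c/h}$. Both bounds are at most $2\exp(-cn^{1/5})$.

Apply these bounds at $n^2$ equispaced values of $\theta$. The four sums have derivatives bounded by $Cn/h^2$, so they change by at most $Cn^{-1/3}$ between grid points. Hence, with the stated probability, (16) holds for the sums themselves at every $\theta$.

On this event,

$$D\ge cn^2a-Cn^2a^2\ge c'n^2a,\qquad \|P\|=(S_2+|S_1|)/D\le C/n .$$

It follows that $V\le\|P\|^2S_0\sup K\le C/(nh)$. If $\|m''\|_\infty\le1$, then $\|m'\|_\infty\le\pi$, and

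$$|m(\theta+u)-m(\theta)-m'(\theta)\sin u|\le C(1-\cos u).$$

The absolute bias is therefore at most $C\|P\|S_*\le Ca$. □

## Appendix F

*Proof of Lemma 4.* Put $h=\kappa^{-1/2}$. The weights do not change when $K$ is multiplied by a constant, so we may take

$$K(u)=1+te^{-\kappa(1-\cos u)},\qquad t=\frac{(1-w)e^\kappa}{wI_0(\kappa)}\le\frac C{wh}\le Ch^{-3}.$$

In particular, $K(u)\le C$ for $|u|\ge\pi/3$.

On a $\tau$-spread design of size $N$, we have, for each $i$,

$$D\ge K_i\sum_jK_j(x_j-x_i)^2\ge N\tau K_i.\tag{17}$$

Applying the Cauchy–Schwarz inequality to (2) and using the first inequality in (17), we obtain

$$V\le\sum_{i\ne j}T_{ij},\qquad T_{ij}=\frac{K_iK_jx_j^2}D\le x_j^2\min\Big\{\frac{K_i}{N\tau},\ \frac{K_j}{N\tau},\ \frac1{(x_i-x_j)^2}\Big\}.$$

Thus $T_{ij}\le C$ unless $|U_i|,|U_j|\le\pi/3$. In the latter case $|x_i-x_j|\ge\delta/2$, where $\delta$ is the circular distance between $\Theta_i$ and $\Theta_j$. Using $\min\{y,z\}\le y^{1/4}z^{3/4}$, we find in all cases that

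$$T_{ij}\le C+C\,U_j^2e^{-\kappa(1-\cos U_j)/4}\,\min\{t,\ t^{1/4}\delta^{-3/2}\}.$$

The factor involving $U_j$ has $L^p(\mu)$ norm at most $Ch^{2+1/p}$. The last factor does not depend on $\theta$. Since $\delta$ is uniform on $[0,\pi]$ and $3q/2>1$, that factor has $L^q$ norm at most $Ct^{1-1/(2q)}$. By Minkowski's inequality,

$$\Lambda_{p,q}(K_{\kappa,w})\le C+C(th^\alpha)^{1/\gamma}\le C+C(h^{\alpha-1}/w)^{1/\gamma}.\qquad\square$$
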